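\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\PN}{\Pi_{\cN}}
\newcommand{\PM}{\Pi_{\cM}}
\newcommand{\MSVI}{\textup{MSVI}(F,\cC\cap\cN)}
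\newcommand{\VI}{\textup{VI}(T,\cK)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\title{A converse to the sum rule for multistage stochastic\\
variational inequalities with continuous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction-correction ADMM of You and Zhang for multistage stochastic
variational inequalities relies on a sum rule for normal cones, which they proved
for constraints that do not couple the stages. It is determined here how much
coupling can be allowed. Suppose that the constraints are convex and have
relatively complete recourse of at most linear growth, that each stage after the
initial one reveals continuously distributed noise, and that the constraints do
not couple the initial decision to the later ones. Then the sum rule holds in
$\cL^p$, $1\le p<\infty$, if and only if the feasible set of each stage is a
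uniformly Lipschitz function of the earlier decisions. If the initial decision can
take more than one value, the same condition is necessary and sufficient for the
decisions generated by the prediction-correction ADMM, or by progressive hedging,
to converge weakly in $\cL^2$ on all solvable monotone Lipschitz problems. With
three or more stages and noise of the same kind, the sum rule fails for every
smooth convex body, and it holds for all orthogonal images of a convex body
exactly when that body is a polytope.
\end{abstract}

\section{Introduction}

Multistage stochastic variational inequalities were introduced by Rockafellar and
Wets \cite{RW17} to describe optimality and equilibrium when decisions alternate
with observations. A policy in this model is subject to two constraints. It has to
be feasible in almost every scenario, which defines a convex set $\cC$, and it may
not use future observations, which defines the nonanticipativity subspace $\cN$.
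Decomposition methods deal with $\cC$ and $\cN$ one at a time and reconcile them by
a multiplier. Every solution of every problem on $\cC\cap\cN$ has such a multiplier
precisely when the sum rule $N_{\cC\cap\cN}=N_{\cC}+N_{\cN}$ holds.

The best known decomposition method is the progressive hedging algorithm (PHA)
\cite{RW91,RS19}. It was designed for finitely many scenarios, where the sum rule
follows from a relative interior condition. You and Zhang \cite{YZ} posed the model
in $\cL^2$ over a general probability space. They adapted the prediction-correction
ADMM of \cite{HLQ} to it and proved weak convergence, provided that a solution with
a square-integrable multiplier exists. Strongly convergent variants of the PHA were
later obtained under the same proviso \cite{CHZ}. As observed in \cite{YZ}, the
Attouch--Brezis qualification may fail in this setting even for a sign constraint.
The sum rule is instead proved directly in \cite[Theorem 2.1]{YZ}, for constraints
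which are products of adapted sets, one for each stage. This leaves open whether
the product form can be dispensed with.

Two kinds of sufficient conditions are known for coupled constraints. Rockafellar
and Wets \cite{RW76} showed that relatively complete recourse, together with
boundedness and interiority assumptions, yields integrable multipliers. That is
less than the Hilbert space algorithms need. Dentcheva and Ruszczy\'nski \cite{DR}
worked in $\cL^p$ with $p<\infty$ and obtained multipliers from a uniform error
bound for the constraints of each stage, called subregular recourse. Their work is
the closest to ours. We do not know of an earlier converse. For general convex sets
there is none, since the sum rule is strictly weaker than an error bound
\cite{BBL,BBT}.

We shall prove that a converse does hold in the stochastic model. We assume
relatively complete recourse, a linear growth bound, continuously distributed noise,
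and that the constraints couple only the stages after the initial one; see
(C1)--(C4) below. Then the sum rule holds in $\cL^p$ if and only if the feasible set
of each stage depends on the earlier decisions in a uniformly Lipschitz way
(Theorem \ref{th:sum}). This covers every finite exponent in the scale of spaces
proposed for study in \cite[Section 5]{YZ}. The sufficiency uses a stage-by-stage
correction of the kind found in \cite{DR}, and the new part is the necessity. If the
initial decision is coupled to the others, the Lipschitz condition still
characterizes the sum rule with a norm bound on the multiplier, but no longer the
sum rule itself. For a deterministic convex body and at least three stages with
continuous noise, we deduce that the sum rule fails whenever the boundary is smooth,
and that only polytopes satisfy it in all orthonormal coordinates (Theorem
\ref{th:body}).

The same condition marks the limit of the algorithms. It is classical that the
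primal-dual sequence of the PHA is unbounded when no multiplier exists \cite{EB},
but this says nothing about the decisions, and splitting methods often keep useful
properties in that situation \cite{RLY}. Under the assumptions above, and if the
initial decision can take more than one value, we show that \emph{every} constraint
which violates the Lipschitz condition carries a solvable monotone affine problem
on which the expected initial decision diverges. One problem serves for both
algorithms, all admissible parameters and all starting points (Theorem
\ref{th:alg}). We also construct such a problem for each method of a much larger
class, which contains Halpern-type methods (Theorem \ref{th:stable}). These results
differ from the examples in \cite{BC,BLW}, where multipliers exist and only strong
convergence is lost.

Section 2 fixes the notation and the assumptions. The sum rule is characterized in
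Section 3, and the algorithms are studied in Section 4. Section 5 treats
deterministic constraints and gives three examples. Section 6 lists some open
questions, and the Appendix contains the proof of the main technical lemma.

\section{Preliminaries}

This section collects the facts from probability and set-valued analysis that will
be needed, and then describes the model.

\subsection{Notation from probability}

Let $(\Omega,\sF,P)$ be a complete probability space and $N\ge2$. Let
$\sF_0=\{\emptyset,\Omega\}$, and let $\sF_1\subset\cdots\subset\sF_{N-1}\subset\sF$
be $\sigma$-fields containing the null sets. Fix positive integers
$n_0,\dots,n_{N-1}$ with sum $n$. A vector of $\R^n$ is written
$x=(x_0,\dots,x_{N-1})$ with $x_i\in\R^{n_i}$, and $x^{[i]}:=(x_0,\dots,x_i)$. We
call $x_0$ the initial decision. The Euclidean inner product and norm are
$u\cdot v$ and $|u|$, and $\chi_A$ is the characteristic function of $A$.

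Throughout, $1\le p<\infty$ and $1/p+1/p'=1$. We write $\cL^p$ for
$\cL^p(\Omega,\sF,\R^n)$ and $\norm{\cdot}_p$ for its norm. Its dual is $\cL^{p'}$,
with the pairing $\inner{\xi}{x}=\E(\xi\cdot x)$. For integrable $x$, put
\[
\PN x:=\big(\E[x_0|\sF_0],\dots,\E[x_{N-1}|\sF_{N-1}]\big),\qquad \PM x:=x-\PN x .
\]
Since $|\PN x|\le\sum_i\E[\,|x|\,|\sF_i]$, the operator $\PM$ has norm at most $N+1$
on $\cL^p$. The nonanticipativity subspace and its annihilator are
\[
\cN:=\{x\in\cL^p \mid \PM x=0\},\qquad \cM:=\{\mu\in\cL^{p'} \mid \PN\mu=0\}.
\]
In particular, $\inner{\mu}{h}=\inner{\mu}{\PM h}$ for $\mu\in\cM$ and $h\in\cL^p$.

\subsection{Set-valued and convex analysis}

For a closed convex set $S$, we denote by $N_S(x)$ the normal cone at $x\in S$ and,
in a Hilbert space, by $\Pi_S$ the metric projection. Normal cones to subsets of
$\cL^p$ are taken in $\cL^{p'}$. Thus $N_{\cN}(x)=\cM$ for all $x\in\cN$.

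\begin{lemma}[{\cite[Chapter 8]{AF}, \cite[Chapter III]{CV}}]\label{le:meas}
Let $i\ge1$ and let $\Phi:\Omega\rightsquigarrow\R^m$ have closed values. Then $\Phi$
is $\sF_i$-measurable if and only if its graph belongs to
$\sF_i\otimes\mathscr{B}(\R^m)$. In that case its domain belongs to $\sF_i$, and on
the domain $\Phi$ has a pointwise dense sequence of $\sF_i$-measurable selections.
If moreover the values are nonempty and convex, then
$\omega\mapsto\Pi_{\Phi(\omega)}(y(\omega))$ is $\sF_i$-measurable whenever $y$ is.
\end{lemma}

\begin{lemma}\label{le:conc}
Let $U\subset\R^m$ be convex, and let $\varphi:U\to(-\infty,+\infty]$ be concave and
finite at a point $u\in\ri U$. Then $\varphi$ is finite on $U$ and has a
supergradient at $u$. The supergradient $g$ of least norm is parallel to the affine
hull of $U$, and $\varphi'(u;g)=|g|^2$.
\end{lemma}

\begin{proof}
By \cite[Theorems 7.2 and 23.4]{R70}, $\varphi$ is finite, the supergradients $g'$ at
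$u$ form a nonempty closed convex set, and $\varphi'(u;h)=\inf_{g'}g'\cdot h$. This set
is invariant under the addition of vectors orthogonal to the affine hull of $U$, and
its element of least norm satisfies $g'\cdot g\ge|g|^2$ for all $g'$. The remaining
assertions follow.
\end{proof}

\subsection{Multistage stochastic variational inequalities with coupled constraints}

Let $C:\Omega\rightsquigarrow\R^n$ have nonempty closed convex values, and let
\[
\cC:=\{x\in\cL^p \mid x(\omega)\in C(\omega)\ \text{a.s.}\}.
\]
Given $F:\cL^p\to\cL^{p'}$, the problem $\MSVI$ asks for $x\in\cC\cap\cN$ with
$-F(x)\in N_{\cC\cap\cN}(x)$. We say that the \emph{sum rule} holds if
\begin{equation}\label{eq:sum}
N_{\cC\cap\cN}(x)=N_{\cC}(x)+\cM,\qquad\forall\,x\in\cC\cap\cN .
\end{equation}
The inclusion $\supset$ is always true.

The feasible histories up to stage $i$ and, for $i\ge1$, the feasible decisions of
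stage $i$ after the history $u$ are
\[
C^{[i]}(\omega):=\{x^{[i]} \mid x\in C(\omega)\},\qquad
D_i(\omega,u):=\{v\in\R^{n_i} \mid (u,v)\in C^{[i]}(\omega)\}.
\]
We shall use the following conditions.
\begin{enumerate}
\item[(C1)] For $i=0,\dots,N-1$, the map $C^{[i]}$ has closed values and is
$\sF_i$-measurable. In particular, $C^{[0]}$ is a fixed set, denoted by $C_0$.
\item[(C2)] There are a constant $\kappa$ and a random variable $\rho\ge0$ with
$\E\rho^p<\infty$ such that $\dist(0,D_i(\omega,u))\le\rho(\omega)+\kappa|u|$ for all
$\omega$, all $i\ge1$ and all $u\in C^{[i-1]}(\omega)$.
\item[(C3)] For each $i\ge1$ there is an $\sF_i$-measurable random variable $U_i$
which is uniformly distributed on $(0,1)$ and independent of $\sF_{i-1}$.
\item[(C4)] $C(\omega)=C_0\times C_+(\omega)$ for some sets
$C_+(\omega)\subset\R^{n-n_0}$.
\end{enumerate}
Condition (C1) is relatively complete recourse: whether a history can be completed
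is known at the time it is formed. Conditions (C1) and (C2) hold for every fixed
compact convex set. Conditions (C1), (C2) and (C4) hold for the adapted products of
\cite{YZ} as soon as $\cC\neq\emptyset$. Condition (C3) is what we mean by continuous
noise. It holds for the filtration generated by Wiener increments in
\cite[Example 2.2]{YZ}.

\begin{definition}
Let $\ell(\omega)\in[0,+\infty]$ be the infimum of the numbers $L\ge0$ such that
\[
\dist\big(v',D_i(\omega,u)\big)\le L|u'-u|,\qquad
\forall\, i\ge1,\ \ u\in C^{[i-1]}(\omega),\ \ (u',v')\in C^{[i]}(\omega).
\]
We say that $C$ has \emph{Lipschitz recourse} if $\ell$ is a.s.\ bounded by a
constant. An event $\Gamma\in\sF_1$ is called \emph{bad} if no constant bounds $\ell$
a.s.\ on $\Gamma$.
\end{definition}

Thus $\ell(\omega)$ is the least common Lipschitz constant, in the Hausdorff
distance, of the maps $D_i(\omega,\cdot)$ on their domains. For the products of
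\cite{YZ} it is zero.

Under (C1) and (C2), any $y\in\cN$ can be corrected stage by stage. Define $x=\cR(y)$
by
\begin{equation}\label{eq:track}
x_0=\Pi_{C_0}(y_0),\qquad
x_i(\omega)=\Pi_{D_i(\omega,x^{[i-1]}(\omega))}\big(y_i(\omega)\big),\quad i\ge1 .
\end{equation}
By Lemma \ref{le:meas}, $x_i$ is $\sF_i$-measurable, and by (C2),
$|x_i|\le|y_i|+\rho+\kappa|x^{[i-1]}|$. Hence $\cR(y)\in\cC\cap\cN$.

\section{The sum rule and its converse}

In this section we characterize the constraints that satisfy \eqref{eq:sum}. We first
build normal vectors which admit only large multipliers, and then prove the theorem.

\subsection{Normal vectors with large multipliers}

Where $D_i$ is steep, $C^{[i]}$ has a normal vector whose components before stage $i$
are much larger than its component at stage $i$. We place this vector on an event of
small conditional probability. Conditional expectation then makes the early
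components negligible, and a multiplier has to restore them. The following lemma,
proved in the Appendix, makes this precise.

\begin{lemma}\label{le:block}
Assume (C1)--(C3). Let $\Gamma\in\sF_1$ be bad and let $M,\varepsilon>0$. Then there
are $\Gamma'\in\sF_1$, $w\in\cC\cap\cN$, $h\in\cL^p$, $\xi\in\cL^{p'}$ and $\mu\in\cM$
such that $\Gamma'\subset\Gamma$, the event $\Gamma\setminus\Gamma'$ is bad, and
\begin{enumerate}[{\rm a)}]
\item $w+h\in\cC$, $h=0$ outside $\Gamma'$, and
$\xi(\omega)+\mu(\omega)\in N_{C(\omega)}(w(\omega))$ a.s.;
\item $\inner{\xi}{h}>M\norm{\PM h}_p$;
\item $\norm{\xi}_{p'}\le\varepsilon$ and $\norm{\chi_{\Gamma'}w}_p\le\varepsilon$;
\item if $C_0$ is a singleton, then $h_0=\xi_0=\mu_0=0$, and $\xi=\mu=0$ outside
$\Gamma'$.
\end{enumerate}
If $p=2$, $C$ is a fixed compact set and $C_0$ is a singleton, the statement also
holds with {\rm c)} replaced by
\begin{enumerate}
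\item[{\rm c$'$)}] $\norm{\xi}_\infty\le\varepsilon$.
\end{enumerate}
\end{lemma}

The lemma will be used through a gliding hump construction. Assume (C1)--(C4), suppose
that $C$ does not have Lipschitz recourse, and fix $c^0\in C_0$. The map
$\{c^0\}\times C_+$ satisfies (C1) and (C2) and has the same function $\ell$ as $C$.
Apply Lemma \ref{le:block} to it repeatedly, first with $\Gamma=\Omega$ and then each
time with the bad event that is left over. This gives disjoint events
$\Gamma_j\in\sF_1$ and vectors $w^j,h^j,\xi^j,\mu^j$, $j\ge1$, with
\begin{equation}\label{eq:gain}
\gamma_j:=\inner{\xi^j}{h^j}>M_j\norm{\PM h^j}_p,\qquad
\norm{\xi^j}_{p'}\le\varepsilon_j .
\end{equation}
The numbers $M_j>0$ and $\varepsilon_j\in(0,2^{-j}]$ may be chosen after the first
$j-1$ steps have been made. Put
\[
Q_jx:=\chi_{\Gamma_j}\,(0,x_1,\dots,x_{N-1}).
\]
This operator commutes with $\PN$ and fixes $h^j$, $\xi^j$ and $\mu^j$. By a), d) and
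(C4),
\begin{equation}\label{eq:normal}
x+h^j\in\cC\quad\text{and}\quad\xi^j+\mu^j\in N_{\cC}(x)
\qquad\text{whenever }x\in\cC,\ Q_jx=Q_jw^j .
\end{equation}
Finally, define
\begin{equation}\label{eq:xstar}
x^*:=w^j\ \text{ on }\Gamma_j\ \ (j\ge1),\qquad
x^*:=\cR(c^0,0,\dots,0)\ \text{ elsewhere}.
\end{equation}
It belongs to $\cL^p$ by c), or by compactness if c$'$) is used. Since $x_0^*=c^0$ and
$\Gamma_j\in\sF_1$, we have $x^*\in\cC\cap\cN$, and \eqref{eq:normal} applies to $x^*$
for every $j$.

\subsection{The characterization}

\begin{theorem}\label{th:sum}
Let $1\le p<\infty$ and assume (C1)--(C3). The following are equivalent.
\begin{enumerate}[{\rm i)}]
\item $C$ has Lipschitz recourse.
\item There is $c>0$ such that
$\inf_{x\in\cC\cap\cN}\norm{z-x}_p\le c\norm{\PM z}_p$ for all $z\in\cC$.
\item There is $c>0$ such that, for all $x\in\cC\cap\cN$ and
$\xi\in N_{\cC\cap\cN}(x)$, some $\mu\in\cM$ satisfies $\xi+\mu\in N_{\cC}(x)$ and
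$\norm{\mu}_{p'}\le c\norm{\xi}_{p'}$.
\end{enumerate}
They imply the sum rule \eqref{eq:sum}. If (C4) also holds, they are equivalent to it.
\end{theorem}

\begin{proof}
Assertion iii) clearly implies \eqref{eq:sum}. The rest takes four steps.

Step 1: i) implies ii). Suppose that $\ell\le L$ a.s. For $z\in\cC$ put $e=\PM z$ and
$x=\cR(\PN z)$. Projections are nonexpansive, so $|x_0-z_0|\le|e_0|$ and, for $i\ge1$,
\[
|x_i-z_i|\le|e_i|+\dist\big(z_i,D_i(\omega,x^{[i-1]})\big)
\le|e_i|+L|x^{[i-1]}-z^{[i-1]}|\quad\text{a.s.}
\]
By induction, $|x-z|\le N(1+L)^{N-1}|e|$ a.s., and ii) follows.

Step 2: ii) implies iii). Let $\xi\in N_{\cC\cap\cN}(x)$ and consider the continuous
seminorm $\psi(z)=c\norm{\xi}_{p'}\norm{\PM z}_p$, which vanishes on $\cN$. For
$z\in\cC$ and $y\in\cC\cap\cN$ we have
$\inner{\xi}{z-x}\le\inner{\xi}{z-y}\le\norm{\xi}_{p'}\norm{z-y}_p$. Hence ii) gives
$\inner{\xi}{z-x}\le\psi(z)$, that is, $x$ minimizes $\psi-\inner{\xi}{\cdot}$ over
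$\cC$. As $\psi$ is continuous, the Moreau--Rockafellar formula provides
$\nu\in\partial\psi(x)$ with $\xi-\nu\in N_{\cC}(x)$. From $\inner{\nu}{\cdot}\le\psi$
we get $\nu\in\cM$ and $\norm{\nu}_{p'}\le c(N+1)\norm{\xi}_{p'}$. Take $\mu=-\nu$.

Step 3: iii) implies i). Suppose that iii) holds with a constant $c$ and that i) fails.
Apply Lemma \ref{le:block} with $\Gamma=\Omega$, $M=c$ and $\varepsilon=1$. By a),
$\xi\in N_{\cC\cap\cN}(w)$. So there is $\mu'\in\cM$ with $\norm{\mu'}_{p'}\le c$ and
$\xi+\mu'\in N_{\cC}(w)$. Since $w+h\in\cC$,
\[
\inner{\xi}{h}\le-\inner{\mu'}{h}\le c\norm{\PM h}_p ,
\]
which contradicts b).

Step 4: under (C4), the sum rule implies i). Suppose that i) fails, and carry out the
construction of Section 3.1 with $M_j=j$ and $\varepsilon_j=2^{-j}$. By
\eqref{eq:normal}, each $\xi^j$ lies in the closed convex cone $N_{\cC\cap\cN}(x^*)$,
and so does $\xi:=\sum_j\xi^j$. If $\xi+\mu\in N_{\cC}(x^*)$ for some $\mu\in\cM$, then
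the disjointness of the $\Gamma_j$ gives
\[
j\norm{\PM h^j}_p<\inner{\xi^j}{h^j}=\inner{\xi}{h^j}\le-\inner{\mu}{h^j}
\le\norm{\mu}_{p'}\norm{\PM h^j}_p
\]
for every $j$. This is impossible, so \eqref{eq:sum} fails at $x^*$.
\end{proof}

\begin{remark}
Steps 1 and 2 use only (C1) and (C2). With $L=0$ and $p=2$ they give
\cite[Theorem 2.1]{YZ}.
\end{remark}

Without (C4), the sum rule still forces Lipschitz recourse among the later stages.

\begin{proposition}\label{pr:slice}
Assume (C1)--(C3) and \eqref{eq:sum}. Then, for every $c^0\in\ri C_0$, the slice
$C'(\omega):=\{x\in C(\omega)\mid x_0=c^0\}$ has Lipschitz recourse.
\end{proposition}

\begin{proof}
The slice satisfies (C1)--(C4). By Theorem \ref{th:sum}, it suffices to prove the sum
rule for the corresponding set $\cC'$. Let $x\in\cC'\cap\cN$ and
$\xi\in N_{\cC'\cap\cN}(x)$, and put
\[
\varphi(u):=\sup\{\inner{\xi}{y}\mid y\in\cC\cap\cN,\ y_0=u\},\qquad u\in C_0 .
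\]
The set in braces is nonempty, since one may take $y=\cR(u,0,\dots,0)$. The function
$\varphi$ is concave and $\varphi(c^0)=\inner{\xi}{x}$. By Lemma \ref{le:conc} it has a
supergradient $g$ at $c^0$. With $\bar g=(g,0,\dots,0)$, this means that
\[
\xi-\bar g\in N_{\cC\cap\cN}(x)=N_{\cC}(x)+\cM\subset N_{\cC'}(x)+\cM .
\]
Since $\bar g\in N_{\cC'}(x)$, we obtain $\xi\in N_{\cC'}(x)+\cM$.
\end{proof}

\section{Algorithms and convergence analysis}

In this section $p=2$, and the subscript of the norm is dropped. We show that Lipschitz
recourse also decides whether the decisions generated by the algorithms converge.

\subsection{Prediction-correction ADMM and progressive hedging}

Let $F:\cL^2\to\cL^2$ be monotone and Lipschitz continuous with constant $L_F$. As in
\cite{YZ}, put $\cK:=\cC\times\cN\times\cL^2$ and
\[
T(\theta):=(F(x)-\lambda,\ \lambda,\ x-y),\qquad\theta=(x,y,\lambda).
\]
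A point $\theta$ solves the variational inequality $\VI$, that is,
$0\in T(\theta)+N_{\cK}(\theta)$, if and only if
\begin{equation}\label{eq:kkt}
x=y\in\cC\cap\cN,\qquad\lambda\in\cM,\qquad-F(x)+\lambda\in N_{\cC}(x).
\end{equation}
In that case $x$ solves $\MSVI$.

The prediction-correction ADMM \cite[Algorithm 3.1]{YZ} has parameters $\beta>0$,
$r>1+L_F/\beta$ and $\alpha\in(0,1)$. From $\theta^0\in\cK$ it generates
$\theta^k=(x^k,y^k,\lambda^k)$ by
\begin{equation}\label{eq:pc}
\left\{
\begin{aligned}
&\tilde x^k=\Pi_{\cC}\big(x^k-\tfrac1{\beta r}[F(x^k)-\lambda^k+\beta(x^k-y^k)]\big),\\
&\tilde y^k=\PN\big(\tilde x^k-\tfrac1\beta\lambda^k\big),\qquad
\tilde\lambda^k=\lambda^k-\beta(\tilde x^k-\tilde y^k),\\
&\theta^{k+1}=\theta^k-\alpha\big(x^k-\tilde x^k-\tfrac1{\beta r}\zeta^k,\
y^k-\tilde y^k,\ \lambda^k-\tilde\lambda^k\big),
\end{aligned}\right.
\end{equation}
where $\zeta^k=F(x^k)-F(\tilde x^k)+\beta(x^k-\tilde x^k)$. The PHA has one parameter
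$\beta>0$. It starts from $x^0=y^0\in\cN$ and $\lambda^0\in\cM$, and reads
\begin{equation}\label{eq:pha}
\left\{
\begin{aligned}
&-F(\tilde x^k)+\lambda^k-\beta(\tilde x^k-y^k)\in N_{\cC}(\tilde x^k),\\
&x^{k+1}=y^{k+1}=\PN\tilde x^k,\qquad\lambda^{k+1}=\lambda^k-\beta\PM\tilde x^k .
\end{aligned}\right.
\end{equation}

We treat both within the hybrid proximal extragradient (HPE) framework of Solodov and
Svaiter \cite{SS}. For the classical ADMM this point of view is due to \cite{MS}.

\begin{definition}
We call $\{\theta^k\}$ an \emph{HPE sequence} if there are $\sigma\in[0,1)$, an operator
$G=\diag(g_1,g_2,g_3)$ with positive scalar entries, and points
$\hat\theta^k=(\hat x^k,\hat y^k,\hat\lambda^k)\in\cK$ such that, for all $k\ge0$,
\begin{equation}\label{eq:hpe}
G(\theta^k-\theta^{k+1})\in T(\hat\theta^k)+N_{\cK}(\hat\theta^k),\qquad
\norm{\theta^{k+1}-\hat\theta^k}_G\le\sigma\norm{\theta^k-\hat\theta^k}_G .
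\end{equation}
Here $\norm{\theta}_G^2=\inner{\theta}{G\theta}$.
\end{definition}

\begin{lemma}\label{le:hpe}
Both \eqref{eq:pc} and \eqref{eq:pha} generate HPE sequences.
\end{lemma}

\begin{proof}
For \eqref{eq:pc}, take $G=\alpha^{-1}\diag(\beta r,\beta,1/\beta)$ and
$\hat\theta^k=(\tilde x^k,\tilde y^k,\lambda^k-\beta(\tilde x^k-y^k))$. Put
$u=x^k-\tilde x^k$, $v=y^k-\tilde y^k$ and $z=\tilde x^k-\tilde y^k$. Then
$\theta^k-\theta^{k+1}=\alpha d$ and $\theta^k-\hat\theta^k=e$, where
\[
d=\big(u-\tfrac1{\beta r}\zeta^k,\ v,\ \beta z\big),\qquad e=\big(u,\ v,\ \beta(z-v)\big).
\]
The definition of $\tilde x^k$ gives
$\beta ru-\zeta^k\in F(\tilde x^k)-\hat\lambda^k+N_{\cC}(\tilde x^k)$. Also
$\beta v=\hat\lambda^k-\tilde\lambda^k$ with $\tilde\lambda^k\in\cM$. These relations
prove the inclusion in \eqref{eq:hpe}. Next, $\norm{\zeta^k}\le t\beta r\norm u$ with
$t=(L_F+\beta)/(\beta r)<1$. Hence $\norm d_G\ge c\norm e_G$ for some $c>0$ independent
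of $k$, and
\[
\alpha\norm{e-d}_G^2=\tfrac1{\beta r}\norm{\zeta^k}^2+\beta\norm v^2\le\alpha\norm e_G^2 .
\]
Thus $2\inner{e}{Gd}\ge\norm d_G^2$, which is \cite[Proposition 3.1]{YZ}. It follows that
\[
\norm{e-\alpha d}_G^2\le\norm e_G^2-\alpha(1-\alpha)\norm d_G^2
\le\big(1-\alpha(1-\alpha)c^2\big)\norm e_G^2 .
\]

For \eqref{eq:pha}, put $v=y^k-y^{k+1}\in\cN$ and $z=\PM\tilde x^k\in\cM$. Take
$G=\diag(\beta/2,\beta/2,1/\beta)$ and
$\hat\theta^k=(\tilde x^k,y^{k+1},\lambda^{k+1}+\beta v/2)$. Then
$G(\theta^k-\theta^{k+1})=(\beta v/2,\beta v/2,z)$. The inclusion holds because
$\lambda^{k+1}+\beta v\in F(\tilde x^k)+N_{\cC}(\tilde x^k)$ and $\lambda^{k+1}\in\cM$.
As $v$ and $z$ are orthogonal,
\[
\norm{\theta^{k+1}-\hat\theta^k}_G^2=\tfrac\beta4\norm v^2+\tfrac\beta2\norm z^2,\qquad
\norm{\theta^k-\hat\theta^k}_G^2=\tfrac{5\beta}4\norm v^2+\tfrac{3\beta}2\norm z^2 .
\]
So one may take $\sigma^2=1/3$.
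\end{proof}

Expanding the squares around $\hat\theta^k$, and using \eqref{eq:hpe} and the monotonicity
of $T$, we obtain for every HPE sequence and every $\vartheta\in\cK$ that
\begin{equation}\label{eq:fejer}
\norm{\theta^{k+1}-\vartheta}_G^2\le\norm{\theta^k-\vartheta}_G^2
-(1-\sigma^2)\norm{\theta^k-\hat\theta^k}_G^2
-2\inner{T(\vartheta)}{\hat\theta^k-\vartheta}.
\end{equation}

\subsection{Convergence and divergence}

Let $\mathscr A$ be the set of affine maps $F(x)=Sx+f$ on $\cL^2$ with $S^*=-S$ and
$\norm S\le1$, with the metric induced by the norm $\norm S+\norm f$. All these maps are
monotone and Lipschitz continuous.

\begin{theorem}\label{th:alg}
Assume (C1)--(C4) with $p=2$, and suppose that $C_0$ has more than one point.
\begin{enumerate}[{\rm i)}]
\item Suppose that $C$ has Lipschitz recourse. If $F$ is monotone and Lipschitz continuous
and $\MSVI$ has a solution, then, for every HPE sequence, $\{x^k\}$ converges weakly to a
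solution.
\item Suppose that $C$ does not have Lipschitz recourse. Then there is $F\in\mathscr A$
such that $\MSVI$ has a solution but, for every HPE sequence, neither $\{\E x_0^k\}$ nor
its sequence of arithmetic means converges. In particular, $\{x^k\}$ does not converge
weakly. If $C$ is a fixed compact set, one can take
$F(x)(\omega)=S(\omega)x(\omega)+f(\omega)$ with a bounded random skew-symmetric matrix
$S$ and a bounded random vector $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case i), Theorem \ref{th:sum} shows that \eqref{eq:kkt} has a solution. The map
$T+N_{\cK}$ is maximal monotone \cite[Theorem 3]{R70b}, so $G^{-1}(T+N_{\cK})$ is maximal
monotone for the inner product $\inner{\cdot}{G\,\cdot}$. By \cite{SS}, an HPE sequence
for a maximal monotone map which has a zero converges weakly to a zero. This proves i).

For ii), we construct a problem with two solutions. At successive accuracies, first one and
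then the other has by far the smaller approximate multiplier, and \eqref{eq:fejer} forces
the iterates to follow. The proof has four steps.

Step 1: the map $F$. Choose distinct $c^0,c^1\in C_0$, and put
\[
a:=|c^1-c^0|^{-2}\,(c^1-c^0,0,\dots,0),\qquad\tau(x):=a_0\cdot(x_0-c^0).
\]
For $x\in\cL^2$, $\tau(x)$ is a random variable, and it is constant if $x\in\cN$. Let
$(\tau_j,a^j)=(\tau,a)$ for odd $j$, and $(\tau_j,a^j)=(1-\tau,-a)$ for even $j$.

Carry out the construction of Section 3.1 with the following choices. Let $k_0=1$. Before
the $j$th step, put
\[
\Lambda_j:=1+\sum_{l<j}\norm{\mu^l},\qquad M_j:=j\Lambda_j,\qquad
\varepsilon_j:=2^{-j}\min\Big\{\frac1{2|a|},\frac1{k_{j-1}}\Big\}.
\]
After it, put $Z_j:=\Lambda_j+\norm{h^j}+\norm{\mu^j}$ and choose an integer $k_j>k_{j-1}$
with
\begin{equation}\label{eq:kj}
Z_j^2/k_j\le\min\{1,\gamma_j\}/j .
\end{equation}
Note that $\sum_{l>j}\varepsilon_l\le1/k_j$.

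In general we use c) of Lemma \ref{le:block} and let $J$ be the expectation, acting on
real square-integrable random variables. If $C$ is a fixed compact set, we use c$'$) and let
$J$ be the identity. Define
\begin{equation}\label{eq:F}
F:=\sum_{j\ge1}F_j,\qquad
F_j(x):=-J\big(\tau_j(x)\big)\,\xi^j+J\big(\xi^j\cdot(x-w^j)\big)\,a^j .
\end{equation}
Since $J$ is self-adjoint, the linear part of $F_j$ is skew-adjoint. Its norm is at most
$2|a|\varepsilon_j\le2^{-j}$, and $\norm{F_j(x^*)}\le\varepsilon_j$. So the series converges
and $F\in\mathscr A$. When $J$ is the identity, $F$ has the pointwise form stated in ii).

Let $x^{**}$ be $x^*$ with its initial decision replaced by $c^1$. For
$x\in\{x^*,x^{**}\}$ we have $-F(x)=\sum_l\tau_l(x)\xi^l$ with $\tau_l(x)\in\{0,1\}$. By
\eqref{eq:normal}, both points solve $\MSVI$. Let $s^j$ be the one of them at which
$\tau_j$ vanishes, and let $\nu^j:=\sum_{l<j}\tau_l(s^j)\mu^l\in\cM$. Then
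$\norm{\nu^j}\le\Lambda_j$ and, by \eqref{eq:normal},
\begin{equation}\label{eq:approx}
-F(s^j)+\nu^j\in N_{\cC}(s^j)+\sum_{l>j}\tau_l(s^j)\xi^l .
\end{equation}
We also record that
\begin{equation}\label{eq:local}
\inner{F(y)}{h}=-\tau_j(y)\inner{\xi^j}{h}\qquad\text{if }y\in\cN\text{ and }Q_jh=h .
\end{equation}

From now on an HPE sequence is fixed, and $c$ denotes positive constants which may depend on
it and on $F$, but not on $j$ or $k$.

Step 2: bounds up to time $k_j$. Take $\vartheta=(s^j,s^j,\nu^j)$, and write
$e_k=\norm{\theta^k-\vartheta}_G$ and $\delta_k=\norm{\theta^k-\hat\theta^k}_G$. By
\eqref{eq:approx},
\[
\inner{T(\vartheta)}{\hat\theta^k-\vartheta}=\inner{F(s^j)-\nu^j}{\hat x^k-s^j}
\ge-\frac{c}{k_j}(e_k+\delta_k).
\]
Hence \eqref{eq:fejer} and Young's inequality give
\[
e_{k+1}^2\le\Big(1+\frac1{k_j}\Big)e_k^2-\frac{1-\sigma^2}2\,\delta_k^2+\frac c{k_j}.
\]
Since $e_0\le c\Lambda_j$ and $\Lambda_j\ge1$, it follows that
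\begin{equation}\label{eq:bound}
\max_{k\le k_j}\norm{\theta^k}\le c\Lambda_j,\qquad\sum_{k<k_j}\delta_k^2\le c\Lambda_j^2 .
\end{equation}
Let $\bar\theta=(\bar x,\bar y,\bar\lambda):=k_j^{-1}\sum_{k<k_j}\hat\theta^k\in\cK$. The last
two components of the inclusion in \eqref{eq:hpe} say that
$g_2(y^k-y^{k+1})\in\hat\lambda^k+\cM$ and $g_3(\lambda^k-\lambda^{k+1})=\hat x^k-\hat y^k$.
Summing over $k<k_j$ and using \eqref{eq:bound}, we get
\begin{equation}\label{eq:mean}
\norm{\bar\theta}\le c\Lambda_j,\qquad
\norm{\PN\bar\lambda}+\norm{\bar x-\bar y}\le c\Lambda_j/k_j .
\end{equation}

Step 3: we prove that $\tau_j(\bar y)\le c/j$ for large $j$. Put
\[
h:=h^j-Q_j(\bar x-w^j).
\]
Then $Q_jh=h$, and $\bar x+h\in\cC$ by (C4) and \eqref{eq:normal}. Since $Q_jw^j=Q_jx^*$ and
$\PM\bar x=\PM(\bar x-\bar y)$, \eqref{eq:mean} gives
\begin{equation}\label{eq:h}
\norm h\le cZ_j,\qquad\norm{\PM h}\le\norm{\PM h^j}+c\Lambda_j/k_j .
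\end{equation}
Sum \eqref{eq:fejer} over $k<k_j$ with $\vartheta=(\bar x+h,\bar y,\bar\lambda)$. This yields
\[
\inner{\bar\lambda-F(\bar x+h)}{h}=\inner{T(\vartheta)}{\bar\theta-\vartheta}
\le\frac{\norm{\theta^0-\vartheta}_G^2}{2k_j}\le\frac{cZ_j^2}{k_j}.
\]
By skew-adjointness, $\inner{F(\bar x+h)}{h}=\inner{F(\bar x)}{h}$, and this differs from
$\inner{F(\bar y)}{h}$ by at most $cZ_j^2/k_j$. Moreover
$\inner{\bar\lambda}{h}=\inner{\PN\bar\lambda}{h}+\inner{\bar\lambda}{\PM h}$. Therefore
\eqref{eq:local}, \eqref{eq:mean} and \eqref{eq:h}, followed by \eqref{eq:gain} and
\eqref{eq:kj}, give
\begin{equation}\label{eq:upper}
\tau_j(\bar y)\inner{\xi^j}{h}\le c\Lambda_j\norm{\PM h^j}+\frac{cZ_j^2}{k_j}
\le\frac{c\gamma_j}{j}.
\end{equation}
On the other hand, $\xi^j+\mu^j\in N_{\cC}(w^j)$ and $\mu^j\in\cM$, so
\begin{equation}\label{eq:lower}
\inner{\xi^j}{h}=\gamma_j-\inner{\xi^j}{\bar x-w^j}
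\ge\gamma_j+\inner{\mu^j}{\bar x-\bar y}\ge\gamma_j\Big(1-\frac cj\Big).
\end{equation}
As $\gamma_j>0$, the claim follows from \eqref{eq:upper} and \eqref{eq:lower}.

Step 4: conclusion. Let $m^j:=k_j^{-1}\sum_{k<k_j}x^k$. By the Cauchy--Schwarz inequality,
\eqref{eq:bound}, \eqref{eq:mean} and \eqref{eq:kj}, we have
$\norm{m^j-\bar y}\le c\Lambda_j/\sqrt{k_j}\le c/\sqrt j$. So
$\limsup_j\E\tau_j(m^j)\le0$, that is,
\[
\limsup_{j\text{ odd}}\E\tau(m^j)\le0,\qquad\liminf_{j\text{ even}}\E\tau(m^j)\ge1 .
\]
Thus the arithmetic means of $\{\E x_0^k\}$ do not converge, and neither does the sequence
itself.
\end{proof}

It is suggested in \cite[Section 5]{YZ} to apply other algorithms to $\VI$ and to look for
strongly convergent ones. The next result shows that a wide class of such methods meets the
same obstruction.

\begin{definition}
A \emph{stable method} for $\cC$ is a sequence of continuous maps $x^k:\mathscr A\to\cL^2$
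for which there is a nondecreasing function $\Psi:[0,\infty)\to(0,\infty)$ with the following
property. If $F\in\mathscr A$ and $\VI$ has a solution $\theta^*$, then $\{x^k(F)\}$ converges
weakly to the first component of a solution $\theta^\infty$ of $\VI$ with
$\norm{\theta^\infty}\le\Psi(\norm{\theta^*})$.
\end{definition}

With a fixed starting point and fixed parameters admissible for $L_F=1$, the methods
\eqref{eq:pc} and \eqref{eq:pha} are stable. Indeed, each iterate is obtained from finitely
many projections, values of $F$ and resolvents of $F+N_{\cC}$, all of which depend
continuously on $F$, and the bound on the limit follows from \eqref{eq:fejer}. The
Halpern-type PHA of \cite{CHZ}, with exact subproblems, prescribed parameters and no inertial
term, is stable too. Its limit is the primal-dual solution nearest to the starting point in a
fixed equivalent norm.

\begin{theorem}\label{th:stable}
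Assume (C1)--(C4) with $p=2$. Suppose that $C_0$ has more than one point and that $C$ does
not have Lipschitz recourse. Then for every stable method there is $F\in\mathscr A$ such that
$\MSVI$ has a solution and $\{\E x_0^k(F)\}$ does not converge.
\end{theorem}

\begin{proof}
We use the map \eqref{eq:F} with $J=\E$, but with new choices of $M_j$ and of
$\varepsilon_j\le2^{-j}\min\{1,1/(2|a|)\}$. As before, $F\in\mathscr A$ and $x^*$ solves
$\MSVI$. Let $F^j:=F_1+\cdots+F_j\in\mathscr A$.

Define $s^j$ and $\nu^j$ as in Step 1 above, now using only $\Gamma_1,\dots,\Gamma_j$ in
\eqref{eq:xstar}. For $F^j$ the last sum in \eqref{eq:approx} is absent, so
$(s^j,s^j,\nu^j)$ satisfies \eqref{eq:kkt}. By c) of Lemma \ref{le:block}, its norm is at most
$c_*\Lambda_j$, where $c_*$ depends only on $C$, $c^0$ and $c^1$. Choose
$M_j:=j\Psi(c_*\Lambda_j)$, which is known before the $j$th step.

By stability, $\{x^k(F^j)\}$ converges weakly to some $x$, where $(x,x,\lambda)$ satisfies
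\eqref{eq:kkt} for $F^j$ and $\norm\lambda\le M_j/j$. Put $h:=h^j-Q_j(x-w^j)$. Then
$x+h\in\cC$ and $\PM h=\PM h^j$, and $\inner{\xi^j}{h}\ge\gamma_j$ as in \eqref{eq:lower}.
Since \eqref{eq:local} also holds for $F^j$,
\[
\tau_j(x)\inner{\xi^j}{h}\le-\inner{\lambda}{h}\le\frac{M_j}{j}\norm{\PM h^j}
<\frac{\gamma_j}{j}.
\]
Hence $\tau_j(x)<1/j$, and there is $k_j\ge j$ with $\E\tau_j(x^{k_j}(F^j))<1/j$. By
continuity, this inequality persists in a neighborhood of $F^j$ in $\mathscr A$. The norm of
$F_l$ is at most a fixed multiple of $\varepsilon_l$, so we can require the later numbers
$\varepsilon_l$, $l>j$, to be so small that $F$ lies in this neighborhood. Each
$\varepsilon_l$ is subject to finitely many such requirements. We obtain
$\E\tau_j(x^{k_j}(F))<1/j$ for all $j$, and conclude as in Step 4 above.
\end{proof}

\section{Deterministic constraints and examples}

In this section we first let $C$ be a fixed convex body, that is, a compact convex subset of
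$\R^n$ with nonempty interior. It is called smooth if each boundary point has only one
supporting hyperplane. Condition (C4) is not assumed.

We need two results of Klee \cite{Klee}. A convex body of dimension at least two is a polytope
if all its orthogonal projections onto planes are polygons. It is also a polytope if all its
sections by planes through a given interior point are polygons. The link between Lipschitz
sections and polyhedrality is due to Walkup and Wets \cite{WW}; we only use the planar case
and include its short proof.

\begin{theorem}\label{th:body}
Let $N\ge3$ and $1\le p<\infty$, assume (C3), and let $C\subset\R^n$ be a convex body.
\begin{enumerate}[{\rm i)}]
\item If $C$ is smooth, then the sum rule \eqref{eq:sum} fails.
\item The sum rule holds for the image of $C$ under every orthogonal map if and only if $C$
is a polytope.
\end{enumerate}
\end{theorem}

\begin{proof}
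A translation does not affect \eqref{eq:sum}, so we may assume that $0$ is an interior point
of $C$. By Proposition \ref{pr:slice}, the sum rule implies that the slice
$C'=C\cap\{x_0=0\}$ has Lipschitz recourse.

i) The slice passes through the interior of $C$, so it is a smooth convex body in
$\R^{n-n_0}$. Write its points as $(u,v)$ with $v=x_{N-1}$, and let $U$ be its projection on
the $u$-space, which has positive dimension because $N\ge3$. Suppose that the sum rule holds,
and fix a unit vector $b$. Then $\varphi(u)=\max\{b\cdot v\mid(u,v)\in C'\}$ is concave and
Lipschitz on $U$. Let interior points $u^m$ of $U$ tend to a boundary point $u$, and let $v^m$
be corresponding maximizers and $g^m$ supergradients. The vectors $(-g^m,b)$ are bounded and
normal to $C'$ at $(u^m,v^m)$. Passing to a subsequence gives a normal vector $(-g,b)$ at some
point $(u,v)$. Any nonzero $g'\in N_U(u)$ gives a second normal vector $(g',0)$ at this point,
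linearly independent of the first. This contradicts smoothness.

ii) If $C$ is a polytope, so are its orthogonal images and all their projections. Hoffman's
bound \cite{Hoffman} states that the distance to the solution set of a consistent system of
linear inequalities is at most a constant, depending only on the matrix, times the residual.
This gives Lipschitz recourse, and Theorem \ref{th:sum} applies.

Conversely, let $V$ be a linear subspace of dimension $n_{N-1}+1$ and let $e\in V$ be a unit
vector. Choose orthonormal coordinates in which the last stage spans $V\cap e^\perp$ and $e$ is
a coordinate vector of stage $N-2\ge1$. Then $V\subset\{x_0=0\}$. By Lipschitz recourse of the
slice, the sections $C\cap V\cap\{x\mid e\cdot x=t\}$ depend on $t$ in a Lipschitz way where
they are nonempty. Consequently, if $B$ is the orthogonal projection of $C\cap V$ onto a plane
in $V$, the parallel chords of $B$ have this property in every direction.

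Suppose that $B$ is not a polygon. Then its extreme points accumulate, from one side, at a
boundary point. Use coordinates $(t,v)$ centered there, such that the tangent ray on that side
is the positive $v$-axis and $B\subset\{t\ge0\}$. The boundary does not begin with a segment on
that side, so the chord at $t=0$ lies in $\{v\le0\}$. But there are points $(t_m,v_m)\in B$ with
$v_m>0$ and $t_m/v_m\to0$, contrary to the Lipschitz property. Thus $B$ is a polygon. By Klee's
results, first $C\cap V$ is a polytope for every $V$, and then $C$ is a polytope.
\end{proof}

In the following examples, $W$ is a standard Wiener process, $\sF_i$ is generated by
$W(1),\dots,W(i)$ and the null sets for $i\ge1$, and $\sF=\sF_{N-1}$. The first one shows that
the sum rule can fail for very simple data.

\begin{example}
Let $N=3$, $p=2$, $C=[0,1]\times\{(x_1,x_2)\mid x_1^2+x_2^2\le1\}$ and $A=\{W(2)>0\}$. Consider
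the maximization of $\E(x_1+\chi_Ax_2)$ over $\cC\cap\cN$. The variable $q=P(A|\sF_1)$ is
uniformly distributed on $(0,1)$. Every feasible policy satisfies
\[
\E(x_1+\chi_Ax_2)\le\E\Big(x_1+q\sqrt{1-x_1^2}\Big)\le\E\sqrt{1+q^2},
\]
with equality for $x^*=(0,1,q)/\sqrt{1+q^2}$. So $\xi=(0,1,\chi_A)\in N_{\cC\cap\cN}(x^*)$.
Suppose that $\xi+\mu\in N_{\cC}(x^*)$ with $\mu\in\cM$. Then $\mu_2=0$, and the inclusion holds
pointwise by \cite[Lemma 2.5]{YZ}, whose proof does not use the product form. Thus
$(1+\mu_1,\chi_A)$ is a multiple of $(1,q)$, that is, $\mu_1=\chi_A/q-1$. But
$\E(\chi_A/q)^2=\E(1/q)=\infty$.
\end{example}

\begin{example}
Random polytopes need not satisfy the sum rule. Let $N=3$ and
\[
C(\omega)=[0,1]\times\{(x_1,x_2)\mid0\le x_1\le1,\ x_2=(W(2)-W(1))\,x_1\}.
\]
The equation is one Euler step of a controlled diffusion, written as a constraint. Conditions
(C1)--(C4) hold, and $\ell=|W(2)-W(1)|$ is unbounded. So the sum rule fails for every
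$p\in[1,\infty)$, and Theorem \ref{th:alg} ii) applies, although $\ell$ has moments of all
orders.
\end{example}

\begin{example}\label{ex:disc}
Condition (C4) cannot be omitted from the last assertion of Theorem \ref{th:sum}, nor $N\ge3$
from Theorem \ref{th:body}. Let $N=2$ and let $C$ be the unit disc in $\R^2$, which does not have
Lipschitz recourse. We verify the sum rule. Let $\xi\in N_{\cC\cap\cN}(x)$. After subtracting an
element of $\cM$, we may assume that $\xi_0$ is constant. Put $m=\E|\xi_1|$. Then $x_0$ maximizes
$\xi_0t+m\sqrt{1-t^2}$ over $t\in[-1,1]$, and $\xi_1x_1=|\xi_1|\sqrt{1-x_0^2}$ a.s. If $m=0$, then
$\xi\in N_{\cC}(x)$. If $m>0$, then $(\xi_0|\xi_1|/m,\xi_1)$ is a.s.\ a nonnegative multiple of
$x$, so it belongs to $N_{\cC}(x)$, and it differs from $\xi$ by an element of $\cM$.
\end{example}

\section{Concluding remark}

Under (C1)--(C4), the sum rule of \cite{YZ} extends from product constraints to constraints with
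Lipschitz recourse and to no others. When the initial decision can take more than one value, the
same is true of the weak convergence of the prediction-correction ADMM on all solvable monotone
Lipschitz problems. Outside this class, one has to verify the existence of a square-integrable
multiplier for the map at hand, restrict the map further, or use a method which is not stable in
the sense of Section 4.

Some questions remain. We have not characterized the sum rule when the initial decision is coupled
to the later ones. Theorem \ref{th:sum} and Proposition \ref{pr:slice} give a sufficient condition
and a necessary one, and Example \ref{ex:disc} shows that the sufficient one is not necessary.
Constraints without relatively complete recourse are not covered. Finally, the maps in Theorems
\ref{th:alg} and \ref{th:stable} are not gradients, and we do not know for which constraints the
decisions converge on all smooth convex stochastic programs.

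\appendix

\section{Proof of Lemma \ref{le:block}}

A point at which $D_i(\omega,\cdot)$ is steep may depend on information that is not available
before stage $i$. We therefore begin by moving it onto one of countably many nonanticipative
policies.

\begin{proof}
Let $i\in\{1,\dots,N-1\}$, let $y\in\mathbb Q^n$ be regarded as a constant policy, and let $s,d$
be positive rationals. Put $u(\omega)=\cR(y)^{[i-1]}(\omega)$. Denote by $B(i,y,s,d)$ the set of
$\omega$ for which there are vectors $v,u',v',b,g$ such that
\begin{equation}\label{eq:steep}
\left\{
\begin{aligned}
&(u,v)\in C^{[i]}(\omega),\qquad(u',v')\in C^{[i]}(\omega),\qquad
(-g,b)\in N_{C^{[i]}(\omega)}(u,v),\\
&|b|=1,\qquad|g|\le2s,\qquad|u'-u|\le d,\qquad b\cdot(v'-v)\ge sd .
\end{aligned}\right.
\end{equation}
These conditions are closed in $(v,u',v',b,g)$. They are also
$\sF_i\otimes\mathscr B$-measurable, since normality can be tested on a dense sequence of
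selections of $C^{[i]}$. By Lemma \ref{le:meas}, $B(i,y,s,d)\in\sF_i$, and the five vectors can
be chosen $\sF_i$-measurably on this set.

Step 1: we prove that if $\ell(\omega)>s_0>0$, then $\omega\in B(i,y,s,d)$ for some $i,y,d$ and
some $s>s_0$. We omit $\omega$ from the notation. There are $i$, $\bar u\in C^{[i-1]}$ and
$(u'',v'')\in C^{[i]}$ with
\begin{equation}\label{eq:viol}
\dist(v'',D_i(\bar u))>s_0|u''-\bar u| .
\end{equation}
Since $C^{[i]}$ is closed, the left side is lower semicontinuous in $\bar u$. So \eqref{eq:viol}
holds at all nearby points of $C^{[i-1]}$, and we may assume that $\bar u\in\ri C^{[i-1]}$. Then
$\bar u^{[l-1]}\in\ri C^{[l-1]}$ for $1\le l<i$, because linear maps preserve relative interiors.
The function $\dist(\bar u_l,D_l(\cdot))$ is convex and finite on $C^{[l-1]}$. Hence it is
continuous at $\bar u^{[l-1]}$, where it vanishes. For $x=\cR(y)$ we have
$|x_0-\bar u_0|\le|y_0-\bar u_0|$ and
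\[
|x_l-\bar u_l|\le|y_l-\bar u_l|+\dist\big(\bar u_l,D_l(x^{[l-1]})\big),\qquad1\le l<i .
\]
By induction, $\cR(y)^{[i-1]}\to\bar u$ as $y^{[i-1]}\to\bar u$. So there is $y\in\mathbb Q^n$
such that $u=\cR(y)^{[i-1]}$ lies in $\ri C^{[i-1]}$ and satisfies \eqref{eq:viol} in place of
$\bar u$.

Put $v=\Pi_{D_i(u)}(v'')$ and $b=(v''-v)/|v''-v|$, and consider the concave function
\[
\varphi(\hat u):=\sup\{b\cdot\hat v\mid\hat v\in D_i(\hat u)\},\qquad\hat u\in C^{[i-1]}.
\]
We have $\varphi(u)=b\cdot v$. Let $g$ be the supergradient of least norm given by Lemma
\ref{le:conc}. Then $(-g,b)\in N_{C^{[i]}}(u,v)$, and
\[
s_0|u''-u|<|v''-v|=b\cdot(v''-v)\le|g|\,|u''-u| .
\]
Thus $|g|>s_0$. Choose a rational $s$ with $\max\{s_0,|g|/2\}<s<|g|$. By Lemma \ref{le:conc},
for a small rational $d>0$ the point $u'=u+dg/|g|$ lies in $C^{[i-1]}$ and
$\varphi(u')-\varphi(u)>sd$. Hence some $v'\in D_i(u')$ completes \eqref{eq:steep}.

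Step 2: the event $\Gamma'$. Take $s_0=1+2M(N+1)/\varepsilon$. Since $\Gamma$ is bad, Step 1
gives $i,y,d$ and $s>s_0$ with $P(\Gamma\cap B(i,y,s,d))>0$. Let $B\in\sF_i$ be a subset of this
intersection, of positive probability, on which the selected vectors $v,u',v'$ are bounded.

For $A\in\sF_i$ with $A\subset B$, define $w^A$ and $z^A$ as follows. Both equal $\cR(y)$ outside
$A$. On $A$, their components up to stage $i$ are $(u,v)$ and $(u',v')$ respectively, and their
later components are given by the recursion \eqref{eq:track}. By (C2) and Lemma \ref{le:meas},
$w^A\in\cC\cap\cN$ and $z^A\in\cC$, and $z^A_l$ is $\sF_l$-measurable for $l\ge i$. Also
$|w^A|\le\phi:=|\cR(y)|+|w^B|$.

Choose an integer $m>1/P(B)$ such that the integral of $\phi^p$ over any event of probability at
most $1/m$ is at most $\varepsilon^p$. At least two of the events
$\Gamma\cap\{(k-1)/m\le U_1<k/m\}$, $k=1,\dots,m$, meet $B$ in a set of positive probability. The
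complements in $\Gamma$ of these two events cover $\Gamma$, so one of the complements is bad. Let
$\Gamma'$ be the corresponding event.

Step 3: the vectors $w,h,\xi,\mu$. Choose $q\in(0,1)$ with $2Nsq^{1/p}\le1$, and then an interval
$I$ of length $q$ such that $A:=B\cap\Gamma'\cap\{U_i\in I\}$ has positive probability. By (C3),
$P(A|\sF_l)\le q$ for $l<i$. If $C_0$ is a singleton, we replace the component $g_0$ by $0$, which
preserves \eqref{eq:steep}. Put
\[
w:=w^A,\quad h:=z^A-w^A,\quad\eta:=\chi_A\,(-g,b,0,\dots,0),\quad
\xi:=\PN\eta,\quad\mu:=\PM\eta .
\]
Then a) and d) hold, and $\norm{\chi_{\Gamma'}w}_p\le\varepsilon$. We have $\xi_i=\chi_Ab$,
$\xi_l=0$ for $l>i$, and
\begin{equation}\label{eq:early}
|\xi^{[i-1]}|\le2s\sum_{l<i}P(A|\sF_l)\le2Nsq\le1 .
\end{equation}
The components of $h$ from stage $i$ on are adapted, and $h^{[i-1]}=\chi_A(u'-u)$. Therefore
\eqref{eq:steep} and \eqref{eq:early} give
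\begin{equation}\label{eq:two}
\inner{\xi}{h}\ge(s-1)\,d\,P(A),\qquad\norm{\PM h}_p\le(N+1)\,d\,P(A)^{1/p}.
\end{equation}
For $l<i$, the variable $P(A|\sF_l)$ is bounded by $q$ and has mean $P(A)$, so its norm in
$\cL^{p'}$ is at most $q^{1/p}P(A)^{1/p'}$. With the first inequality in \eqref{eq:early}, this
gives $\norm\xi_{p'}\le2P(A)^{1/p'}$. Now multiply $\xi$ and $\mu$ by
$\varepsilon/(2P(A)^{1/p'})$. Then c) holds, and by \eqref{eq:two} and $s>s_0$,
\[
\inner{\xi}{h}\ge\frac\varepsilon2(s-1)\,d\,P(A)^{1/p}>M(N+1)\,d\,P(A)^{1/p}\ge M\norm{\PM h}_p .
\]
This is b).

Step 4: the case c$'$). Let $p=2$, let $C$ be a fixed compact set and let $C_0$ be a singleton.
Now $\ell\equiv+\infty$, so every event of $\sF_1$ with positive probability is bad. Using $U_1$,
fix $\Gamma'\subset\Gamma$ in $\sF_1$ with $0<P(\Gamma')<P(\Gamma)$. By Step 1, \eqref{eq:steep}
holds with constant vectors for arbitrarily large $s$. Here $i\ge2$, since for $i=1$ we would have
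$u'=u$ and hence $b\cdot(v'-v)\le0$.

Take $B=\Omega$, $q=1/(2Ns)$ and $A=\Gamma'\cap\{U_i<q\}$, so that $P(A)=qP(\Gamma')$ by (C3).
Define $w,h,\xi,\mu$ as in Step 3, before the final multiplication. Then a), d),
\eqref{eq:early} and \eqref{eq:two} remain valid, and $|\xi|\le2$. After multiplying $\xi$ and
$\mu$ by $\varepsilon/2$, we have c$'$). By \eqref{eq:two}, b) holds as soon as
\[
\frac\varepsilon2(s-1)\Big(\frac{P(\Gamma')}{2Ns}\Big)^{1/2}>M(N+1),
\]
which is the case for large $s$.
\end{proof}

\end{document}
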